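# On the Best Adaptive Performance Estimator in Automatic Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic algorithm configuration relies on estimating the performance of a configuration from $N$ runs on $K$ training instances. Liu, Tang, Lei and Yao proved that even allocation of the runs is best among plain averages with a fixed allocation. This paper determines the best estimator when both restrictions are removed. The minimal variance over all adaptive allocations and all unbiased estimators is characterized by an optimal stopping problem on one instance, with finite-sample upper and lower bounds. A single, exactly unbiased estimator attains this variance asymptotically in every scenario, with the sharp constant, even when the number of runs per instance stays bounded. Biased estimators cannot improve on it in the local minimax sense. Even allocation can lose a factor of order $\min(K,N)$, and no more. The optimal variance also yields sharper error bounds for finite and infinite configuration spaces.

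## 1 Introduction

Solvers for hard combinatorial problems expose many parameters, and their performance depends heavily on the values chosen. Methods for automatic algorithm configuration (AAC), such as ParamILS (Hutter et al. 2009) and irace (López-Ibáñez et al. 2016), choose these values by running candidates on training instances. They therefore face a common statistical question: how should expected performance be estimated from $N$ runs on $K$ instances?

Birattari (2004) showed that one run per instance is best when instances are unlimited. Liu et al. (2020) treated finite training sets. Their main theorem identifies even allocation as the universal best estimator, and they also bound its estimation error. Both results compare only plain averages whose allocation is fixed before any score is seen.

Adaptivity can help, because noisy instances deserve more runs (Neyman 1934). However, variances estimated from a few runs can give a worse allocation than the even one (Cai and Rafi 2024). Recent work on evaluating language models on fixed benchmarks addresses this regime. Shen et al. (2026) give an unbiased two-stage Bayesian design. Hu et al. (2026) study the larger class of estimators with predictable weights, and approach a constrained oracle under a known prior as side information grows. Neither paper identifies the optimum over all estimators.

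The closest work in method is that of Lee and Valiant (2021), who estimate the fraction of positive coins in a population. They reduce fully adaptive algorithms to single-coin rules. When the component distributions are known, they compute a rule that is optimal up to a constant factor. Sharp efficiency bounds are also known for sequential treatment assignment, where each unit is observed once (Armstrong 2022; Li and Simchi-Levi 2026).

This paper extends the theorem of Liu et al. to all adaptive allocations and all ways of combining the scores. First, it characterizes the minimal variance in each scenario (Theorem 1). Second, and most importantly, it constructs one estimator that asymptotically attains this variance without knowing the scenario, and shows that allowing bias does not help (Theorem 2). Third, it derives error bounds governed by the optimal variance (Theorems 3 and 4). Finally, explicit scenarios show that even allocation and predictable weighting can be arbitrarily far from optimal, and that the variance of Neyman's oracle is in general unattainable.

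## 2 Algorithm Configuration Problem

A run of configuration $\theta\in\Theta$ on instance $z\sim\mathcal D$ with seed $v\sim\mathcal G$ has a bounded score $f_\theta(z,v)$, normalized here to $[0,1]$. The performance of $\theta$ is $u(\theta)=\mathbb E f_\theta(z,v)$. Training instances are independent draws from $\mathcal D$, and each run of $\theta$ uses a fresh seed. Outside Section 4, $\theta$ is fixed and omitted.

Let $P_z$ be the law of the score on $z$, with mean $u_z$ and standard deviation $\sigma_z$. Put $\sigma_{AI}^2=\operatorname{Var}u_z$ and $\sigma_{WI}^2=\mathbb E\sigma_z^2$. A *scenario* $\Pi$ is the law of $P_z$. Every Borel law on the probability measures on $[0,1]$ is allowed.

The first $n$ scores on a random instance form a *row* $X=(X_1,\dots,X_n)$, whose law $Q_n$ is exchangeable. Scenarios carry the weak topology, generated by the maps $\Pi\mapsto\int g\,dQ_n$ for all $n$ and all continuous $g$. We write $\bar x$ for the mean of a row, and $\operatorname{Sym}F$ for the average of $F$ over all permutations of its arguments.

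**Definition 1 (Estimator).** An estimator repeatedly chooses one of the $K$ instances to run, using the scores seen so far and independent randomness $\omega$. After at most $N$ runs it outputs a measurable function $T$ of $\omega$ and the observed scores. It is *unbiased* if $\mathbb ET=u$ in every scenario. For a given scenario, $\mathrm{Opt}(K,N)$ is the infimum of $\operatorname{Var}T$ over all unbiased estimators.

The infimum includes estimators designed for the given scenario. Throughout,
$$\kappa=\min(K,N),\qquad r=N/\kappa\ge1,$$
and $C$ denotes an absolute constant that may change between occurrences. The estimator of Liu et al. takes $n_i\in\{\lfloor N/K\rfloor,\lceil N/K\rceil\}$ runs on instance $i$ and averages all scores. Its variance is
$$\mathrm{Even}(K,N)=\frac{\sigma_{WI}^2}{N}+\frac{\sum_i n_i^2}{N^2}\,\sigma_{AI}^2 .$$

## 3 Universal Best Performance Estimator

### The Minimal Variance

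The minimal variance is described through procedures that act on one instance.

**Definition 2 (Plan and Rule).** A *plan* of depth $n$ consists of functions $1\ge\pi_1\ge\dots\ge\pi_n\ge0$, where $\pi_t$ depends only on $X_1,\dots,X_{t-1}$. It draws an independent uniform $U\in(0,1)$ and makes $\tau=\#\{t:U\le\pi_t\}$ runs. Its *cost* is $\mathbb E\tau=\sum_t\mathbb E\pi_t$. A *rule* is a plan with a bounded output $\varphi(U,X_1,\dots,X_\tau)$ such that $\mathbb E[\varphi\mid z]=u_z$ for every score law $P_z$.

**Definition 3 (Efficient Variance).** Let $\mathcal H_n$ be the space of symmetric, mean-zero functions in $L^2(Q_n)$. For $h\in\mathcal H_n$, put $h_t=\mathbb E[h\mid X_1,\dots,X_t]$, $\Delta_th=h_t-h_{t-1}$ and
$$I_\pi(h)=\mathbb Eh_\tau^2=\sum_{t=1}^n\mathbb E[\pi_t(\Delta_th)^2].$$
For $\rho>0$, let $I(h,\rho)$ be the supremum of $I_\pi(h)$ over plans of depth $n$ and cost at most $\rho$. With $0/0=0$, define
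$$V_n(\rho)=\sup_{h\in\mathcal H_n}\frac{(\mathbb E[hX_1])^2}{I(h,\rho)}=\sup_{h\in\mathcal H_n}\{2\mathbb E[hX_1]-I(h,\rho)\},\qquad V(\rho)=\inf_nV_n(\rho).$$

The two expressions for $V_n$ agree by rescaling $h$.

**Lemma 1.** We have $V_{n+1}\le V_n$ and $V_n(r)\le1/4$. For $0<a\le1$,
$$aI(h,\rho)\le I(h,a\rho)\le I(h,\rho),\qquad V_n(\rho)\le V_n(a\rho)\le V_n(\rho)/a .$$
Moreover, $K\,I(h,N/K)=\kappa I(h,r)$, and hence $V(N/K)/K=V(r)/\kappa$.

*Proof.* If $h\in\mathcal H_{n+1}$, then $h_n\in\mathcal H_n$ has the same covariance with $X_1$, and $I(h_n,\rho)\le I(h,\rho)$. This proves monotonicity in $n$. The one-run plan gives $I(h,r)\ge\mathbb Eh_1^2$, so $V_n(r)\le\operatorname{Var}X_1\le1/4$.

Multiplying a plan by $a$ proves the displayed inequalities. If $\rho\le1$, a plan of cost at most $\rho$ has $\pi_1\le\rho$, so $\pi/\rho$ is also a plan. Thus $I(h,\rho)=\rho I(h,1)$, which gives the last claim. ∎

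In particular, $V$ is continuous and nonincreasing. The next lemma is an exact second-moment counterpart of the reduction of Lee and Valiant (2021).

**Lemma 2.** Let $X^1,\dots,X^K$ be independent rows with a common law $Q$ on $[0,1]^n$. Suppose an estimator reads the first $\tau_i$ entries of row $i$, with $\sum_i\tau_i\le N$. Let $\mathcal T$ be its transcript, including $\omega$. Then the rows are conditionally independent given $\mathcal T$, and
$$\pi_t(x)=\frac1K\sum_i\Pr(\tau_i\ge t\mid X^i=x)$$
is a plan of cost at most $N/K$. For every mean-zero $h\in L^2(Q)$, with all quantities computed under $Q$,
$$H_i:=\mathbb E[h(X^i)\mid\mathcal T]=h_{\tau_i}(X^i),\qquad \mathbb E\Big(\sum_iH_i\Big)^2=K\,I_\pi(h).$$

*Proof.* The event $\{\tau_i=t_i\text{ for all }i\}$ is determined by $\omega$ and the prefixes of lengths $t_i$. On this event, the transcript contains exactly that information. This gives conditional independence and the formula for $H_i$. It follows that $\mathbb E[H_iH_j]=\mathbb E[h(X^i)h(X^j)]=0$ for $i\ne j$.

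The event $\{\tau_i\ge t\}$ is determined by $\omega$, the other rows and $X^i_1,\dots,X^i_{t-1}$. Hence $\pi$ is a plan, with cost $\sum_i\mathbb E\tau_i/K$. For the same reason, the terms of $H_i=\sum_t\mathbf 1\{\tau_i\ge t\}\Delta_th(X^i)$ are orthogonal. Summing their second moments completes the proof. ∎

Part (a) of the next lemma is the symmetrization argument of Halmos (1946).

**Lemma 3.**

(a) If $\int F\,dP^n$ equals the mean of $P$ for every finitely supported $P$, then $\operatorname{Sym}F=\bar x$.

(b) If $T$ is unbiased and has finite variance in $\Pi$, then $\mathbb E[T\sum_ih(X^i)]=\mathbb E[hX_1]$ for all $h\in\mathcal H_N$.

*Proof.* (a) Take $P=\sum_{j=1}^nw_j\delta_{x_j}$. Then $\int(F-\bar x)\,dP^n$ is a homogeneous polynomial in $w$. It vanishes on the simplex, hence identically. Its coefficient of $w_1\cdots w_n$ is $n!\,(\operatorname{Sym}F(x)-\bar x)$.

(b) Put $F(x)=u+\sum_i(\mathbb E[T\mid X^i=x]-u)$, where the other rows are integrated against $Q_N$. Let $P$ be finitely supported with mean $\mu$. In the scenario $(1-s)\Pi+s\delta_P$, the rows have law $(1-s)Q_N+sP^N$. Thus $\mathbb ET$ is a polynomial in $s$, whose terms are finite by integrability at $s=1/2$.

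By unbiasedness this polynomial equals $u+s(\mu-u)$. Differentiating at $0$ gives $\int F\,dP^N=\mu$. Part (a) and exchangeability now give
$$\mathbb E\Big[T\sum_ih(X^i)\Big]=\mathbb E[Fh]=\mathbb E[\bar Xh]=\mathbb E[X_1h].\qquad∎$$

The next lemma turns $V_n$ into actual rules. It builds on the duality for locally best unbiased estimators (Barankin 1949) and on inverse-probability telescoping sums (Robins, Rotnitzky and Zhao 1995; Rhee and Glynn 2015).

**Lemma 4.** Every rule of depth $n$ and cost at most $\rho$ has variance at least $V_n(\rho)$. Conversely, there is a countable family of rules, independent of the scenario, with the following properties.

1. The cost and variance of each member are continuous in $\Pi$.
2. For all $\Pi,n,\rho$ and $\varepsilon>0$, some member has depth $n$, cost less than $\rho$ and variance less than $V_n(\rho)+\varepsilon$.

*Proof.* Apply Lemma 3(a) to $F(x)=\mathbb E[\varphi\mid X=x]$. This gives $\mathbb E[hX_1]=\mathbb E[\varphi h]=\mathbb E[(\varphi-u)h_\tau]$. The first claim follows by Cauchy–Schwarz.

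*The family.* Take a depth $n$ and a rational $b\in(0,1]$. Take polynomials with rational coefficients $q_t(x_1,\dots,x_{t-1})$ for $1\le t\le n$, and $p_t(x_1,\dots,x_t)$ for $0\le t\le n$. Put $g_t=p_t$ for $t<n$ and $g_n=\bar x+p_n-\operatorname{Sym}p_n$. Define
$$\pi_t=\min\{1,\max(b,q_1),\dots,\max(b,q_t)\},\qquad \varphi=g_0+\sum_{t=1}^{\tau}\frac{g_t-g_{t-1}}{\pi_t}.\tag{1}$$
Then $\mathbb E[\varphi\mid X]=g_n(X)$ and $\operatorname{Sym}g_n=\bar x$, so this is a rule. With $d_0=g_0$, $d_t=g_t-g_{t-1}$ and $\pi_0=1$,
$$\mathbb E\varphi^2=\sum_{s,t=0}^n\mathbb E\big[d_sd_t/\pi_{\min(s,t)}\big].\tag{2}$$
These integrands and the $\pi_t$ are continuous functions of the row. This proves property 1.

*A nearly optimal plan.* The plans of cost at most $\rho$ form a convex, weak-\* compact subset of $L^\infty(Q_n)^n$. The function $\Phi(\pi,h)=2\mathbb E[hX_1]-I_\pi(h)$ is affine and weak-\* continuous in $\pi$. It is concave and norm-continuous in $h$. By the minimax theorem of Sion (1958), some such plan satisfies $\sup_h\Phi(\pi,h)=V_n(\rho)$.

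For $a\in(0,1)$, put $\pi'_t=(1-a)\pi_t+a\beta$, where $\beta=\min(1,\rho)/(2n)$. This plan has cost less than $\rho$. Since $I_{\pi'}\ge(1-a)I_\pi$, we have $\sup_h\Phi(\pi',h)\le V_n(\rho)/(1-a)$.

*Its optimal output.* Since $\pi'_t\ge a\beta$, the form $I_{\pi'}$ defines an equivalent Hilbert norm on $\mathcal H_n$. The Riesz representation theorem gives $h^*\in\mathcal H_n$ with
$$\sum_t\mathbb E[\pi'_t\,\Delta_th^*\,\Delta_th]=\mathbb E[hX_1]\quad\text{for all }h\in\mathcal H_n .$$
Consequently $\sup_h\Phi(\pi',h)=I_{\pi'}(h^*)$. Put $G_t=u+\sum_{s\le t}\pi'_s\Delta_sh^*$. The display says that $\mathbb E[G_nh]=\mathbb E[\bar Xh]$ on $\mathcal H_n$. Since also $\mathbb EG_n=u$, we obtain $\operatorname{Sym}G_n=\bar x$ almost surely.

*Approximation.* Fix a positive rational $b\le a\beta$. Choose polynomials with $q_t\to\pi'_t$ almost surely and $p_t\to G_t$ in $L^2$. The plans in (1) then converge almost surely to $\pi'$ and stay in $[b,1]$, so their costs converge. Since $\operatorname{Sym}$ is an $L^2(Q_n)$ contraction, $g_t\to G_t$ also holds for $t=n$.

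Substituting $\pi'$ and $G_t$ into the formula for $\varphi$ gives $u+h^*_\tau$. By (2), the variances therefore converge to $I_{\pi'}(h^*)\le V_n(\rho)/(1-a)$. Taking $a$ small proves property 2. ∎

A rule controls only the expected number of runs. The fixed-cost sampling device of Pathak (1976) enforces a hard budget without introducing bias.

**Lemma 5.** Apply a rule of depth $n\le B/4$ to $k$ instances in turn, and stop if it requests more than $B$ runs in total. Average the outputs of the completed instances. This estimator is unbiased. In a scenario where the rule has cost at most $B/k$ and variance $v$, the estimator has variance at most $(1+C\sqrt{n/B})\,v/k$.

*Proof.* The case $k=1$ is immediate, so let $k\ge2$. The number of completed instances is $M=\max\{m\le k:\tau_1+\dots+\tau_m\le B\}\ge2$. The event $\{M=m\}$ is invariant under permutations of the first $m$ instances. Hence the estimator has mean $\mathbb E\varphi_1=u$. With $Y_i=\varphi_i-u$, the same symmetry and $\mathbb E[Y_1Y_2]=0$ show that its variance is
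$$\mathbb E\Big[\frac{Y_1^2}{M}+\Big(1-\frac1M\Big)Y_1Y_2\Big]=\mathbb E\,\frac{(Y_1-Y_2)^2}{2M}.$$

Condition on the first two instances. Put $b=B-2n$ and $A=b/n\ge2$. If $y\ge1$ and $k/M>y$, then the sum of $\tau_i$ over $3\le i\le\min(k,\lfloor k/y\rfloor+2)$ exceeds $b$. This sum has independent terms in $[0,n]$ and mean at most $B/y$. For $y=(B/b)e^s$ with $s\ge0$, Chernoff's inequality bounds the probability by $e^{-A\psi(s)}$, where $\psi(s)=s-1+e^{-s}$. Therefore
$$\mathbb E[k/M\mid\text{first two instances}]\le\frac Bb\Big(1+\int_0^\infty e^{s-A\psi(s)}ds\Big).$$
Since $s\le\psi(s)+1$ and $\psi(s)\ge\min(s,s^2)/3$, the integral is at most $C/\sqrt A$. The right side is thus at most $1+C\sqrt{n/B}$. Finally, $\mathbb E(Y_1-Y_2)^2=2v$. ∎

**Theorem 1.** In every scenario and for all $K$ and $N$,
$$\mathrm{Opt}(K,N)\ge\frac{V_N(r)}\kappa\ge\frac{V(r)}\kappa .$$
For every integer $1\le n\le N/4$,
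$$\mathrm{Opt}(K,N)\le\Big(1+C\sqrt{n/N}\Big)\frac{V_n(r)}\kappa .$$

*Proof.* Let $T$ be unbiased with finite variance, and let $h\in\mathcal H_N$. Lemmas 2 and 3 give $\mathbb E[hX_1]=\mathbb E[(T-u)\sum_iH_i]$. With $\pi$ as in Lemma 2, Cauchy–Schwarz yields
$$(\mathbb E[hX_1])^2\le K\,I_\pi(h)\operatorname{Var}T.\tag{3}$$
By Lemma 1, $KI_\pi(h)\le\kappa I(h,r)$. This proves the lower bound. For the upper bound, apply Lemma 5 with $k=\kappa$ and $B=N$ to the rules of Lemma 4. ∎

**Corollary 1.** In every scenario, $V(r)\ge\sigma_{AI}^2+(\mathbb E\sigma_z)^2/r$. In particular, if $r$ is an integer and $\sigma_z$ is constant, then $\mathrm{Even}=\mathrm{Opt}$.

*Proof.* Put $s=\mathbb E\sigma_z$ and
$$Z_t=u_z-u+\frac sr\sum_{j\le t}\frac{X_j-u_z}{\sigma_z},$$
with $0/0=0$. Take $h=\mathbb E[Z_n\mid X]\in\mathcal H_n$. Then $\mathbb E[hX_1]=\sigma_{AI}^2+s^2/r$ and $h_t=\mathbb E[Z_t\mid X_1,\dots,X_t]$. For a plan of cost at most $r$, Jensen's inequality and orthogonality of martingale increments give $\mathbb Eh_\tau^2\le\mathbb EZ_\tau^2\le\sigma_{AI}^2+s^2/r$. This proves the bound for every $V_n$. For integer $r$, compare it with $\kappa\,\mathrm{Even}=\sigma_{AI}^2+\sigma_{WI}^2/r$. ∎

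### One Estimator for All Scenarios

The upper bound in Theorem 1 uses a rule chosen for the scenario. We now learn that rule from the data.

List the family of Lemma 4 as $\mathcal R_1,\mathcal R_2,\dots$, where $\mathcal R_1$ returns the score of a single run. Repeat $\mathcal R_1$ in the list as needed, so that $\mathcal R_j$ has depth at most $j$ and its output lies in an interval of length $j$. Let $c_j$ and $v_j$ be its cost and variance.

**Definition 4 (Estimator $\hat u^*$).** Let $J=\lfloor\kappa^{1/10}\rfloor$ and $\eta=1/J$. If $J<2$, use even allocation. Otherwise proceed as follows.

1. Run $J^8$ instances $J$ times each, and simulate $\mathcal R_1,\dots,\mathcal R_J$ on these rows. For rule $j$, let $\hat c_j$ be the mean of $\tau$. Let $\hat v_j$ be the mean of $(\varphi-\varphi')^2/2$ over $\lfloor J^8/2\rfloor$ disjoint pairs of rows.
2. Among the rules with $\hat c_j\le r-3\eta$, select one with the smallest $\hat v_j$. If there is none, select $\mathcal R_1$.
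3. Apply the estimator of Lemma 5 with this rule to $k=\kappa-J^8$ unused instances, with budget $B=N-J^9$.

**Lemma 6.** The estimator $\hat u^*$ is unbiased. For $J\ge2$, put
$$W=2\eta+\min\{v_j:j\le J,\ c_j\le r-4\eta\},$$
with $\min\emptyset=\infty$. In every scenario and for all $x>0$,
$$\operatorname{Var}\hat u^*\le\frac Wk+J^2e^{-J^2},\qquad \Pr\Big(u-\hat u^*>\sqrt{\frac{2Wx}k}+\frac{2Jx}{3k}\Big)\le e^{-x}+e^{-J^2}.$$

*Proof.* Since $B\ge J^9\ge4J$, Lemma 5 gives unbiasedness conditionally on step 1. Assume now that $W<\infty$.

The terms averaged in step 1 lie in $[0,J]$ or $[0,J^2/2]$. By Hoeffding's inequality, all $2J$ estimates are within $\eta$ of their means except with probability $4Je^{-2J^2}$. On that good event, the selected rule has cost at most $r-2\eta$ and variance at most $W$.

Since $B\ge\kappa(r-\eta)$, such a rule fails to complete all $k$ instances with probability at most $\exp(-2\kappa\eta^2/J^2)\le e^{-2J^2}$. The total failure probability is at most $(4J+1)e^{-2J^2}\le e^{-J^2}$.

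Outside these failures, $\hat u^*$ equals the average that the selected rule would produce on $k$ instances without a budget. Given step 1, this average has independent terms with mean $u$, each within $J$ of $u$. Also $|\hat u^*-u|\le J$ always. The variance bound follows, and Bernstein's inequality gives the tail bound. ∎

**Theorem 2 (Universal Best Estimator).** The estimator $\hat u^*$ depends only on $K$ and $N$, makes at most $N$ runs and is unbiased. Let $\kappa\to\infty$.

(a) In every scenario, and for any relation between $K$ and $N$,
$$\kappa\operatorname{Var}\hat u^*-V(r)\to0 .$$
Moreover, $\operatorname{Var}\hat u^*/\mathrm{Opt}(K,N)\to1$ if $\sigma_{AI}>0$, or if $\sigma_{WI}>0$ and $r$ stays bounded.

(b) Suppose $r\to\rho<\infty$. For every neighborhood $\mathcal N$ of a scenario $\Pi$ and every sequence of estimators $T$, biased or not,
$$\liminf\ \kappa\sup_{\Pi'\in\mathcal N}\mathbb E_{\Pi'}(T-u_{\Pi'})^2\ge V_\Pi(\rho).$$
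For $T=\hat u^*$, the corresponding limit superior tends to $V_\Pi(\rho)$ as $\mathcal N$ shrinks.

*Proof.* (a) It suffices to consider subsequences with $r\to\rho\in[1,\infty]$. Put $V(\infty)=\inf_{\rho'} V(\rho')$, so that $V(r)\to V(\rho)$. For $\varepsilon>0$, Lemma 4 gives a fixed $j$ with $c_j<\rho$ and $v_j<V(\rho)+\varepsilon$. This $j$ eventually enters the minimum defining $W$. Hence
$$W\le V(r)+o(1).\tag{4}$$
Since $k/\kappa\to1$ and $\kappa J^2e^{-J^2}\to0$, Lemma 6 gives $\kappa\operatorname{Var}\hat u^*\le V(r)+o(1)$. Theorem 1 gives $\kappa\operatorname{Var}\hat u^*\ge\kappa\,\mathrm{Opt}\ge V(r)$. In the two stated cases, Corollary 1 keeps $V(r)$ away from zero.

(b) By continuity, the same $j$ has $v_j<V_\Pi(\rho)+\varepsilon$ and cost below a fixed $\rho'<\rho$ throughout some neighborhood of $\Pi$. Lemma 6 holds in every scenario, so it gives the upper bound for $\hat u^*$.

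For the lower bound we construct nearby scenarios in which an instance has only $n$ scores to reveal. Take a bounded $h\in\mathcal H_n$ with $a=\mathbb E[hX_1]\ne0$. Take $s_0>0$ with $b=s_0\|h\|_\infty<1$. For $|s|\le s_0$, put $Q^s=(1+sh)Q_n$. In the scenario $\Pi^s$, an instance is a vector $x\sim Q^s$, and each run returns an independently and uniformly chosen coordinate of $x$. Its performance is $u+as$.

As in Diaconis and Freedman (1980), $t$ runs use distinct coordinates except with probability at most $t^2/n$. Their joint law is therefore within $t^2/n+b$ of $Q_t$ in total variation. Thus all $\Pi^s$ lie in $\mathcal N$ once $n$ is large and $b$ is small.

Relabel the coordinates of each instance in order of first use. Since $Q^s$ is exchangeable, runs in $\Pi^s$ can be simulated from a row with law $Q^s$ as follows. If $l$ entries have been read, return each of them with probability $1/n$, and read the next entry with probability $1-l/n$. The simulation does not depend on $s$ and reads at most $N$ entries in total. We may therefore regard $T$ as an estimator on rows with law $Q^s$.

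By Lemma 2, its transcript has density $\prod_i(1+sH_i)$ relative to $s=0$. The derivative of the log-likelihood is $\sum_iH_i/(1+sH_i)$. Under $Q^s$, the function $h/(1+sh)$ has mean zero and conditional means $h_t/(1+sh_t)$. Applying Lemma 2 to it under $Q^s$ shows that the Fisher information is
$$K\,\mathbb E_{Q^s}\frac{h_\tau^2}{(1+sh_\tau)^2}=K\,\mathbb E_{Q_n}\frac{h_\tau^2}{1+sh_\tau}$$
for a plan of $Q^s$-cost at most $N/K$. The $Q_n$-cost of this plan is at most $N/(K(1-b))$. By Lemma 1, the information is at most $\mathcal I=\kappa I(h,r)/(1-b)^2$.

The densities are positive polynomials in $s$, so the van Trees inequality applies (Gill and Levit 1995). With the squared-cosine prior on $[-s_0,s_0]$, whose information is less than $10/s_0^2$, it gives
$$\sup_{|s|\le s_0}\mathbb E_{\Pi^s}(T-u-as)^2\ge\frac{a^2}{\mathcal I+10/s_0^2}.$$
The limit inferior in (b) is thus at least $(1-b)^2a^2/I(h,\rho)$. Let $s_0\to0$ and take the supremum over bounded $h$. These are dense in $\mathcal H_n$, and $\sqrt{I(\cdot,\rho)}$ is a seminorm dominated by the $L^2$ norm. The supremum is therefore $V_n(\rho)\ge V(\rho)$. ∎

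By Theorem 2, knowing the scenario in advance would not improve the leading constant of the variance. This holds even when $r=1$, where the average instance receives only one run.

## 4 Bounds on Estimation Error

Write $V_\theta$ for the efficient variance of configuration $\theta$, and apply $\hat u^*$ to each configuration with a budget of $N$ runs. The configuration problem is fixed throughout this section. How large $\kappa$ must be may depend on it.

### On Configuration Space with Finite Cardinality

**Theorem 3.** Let $|\Theta|=m$. There is a sequence $\varepsilon_\kappa\to0$ such that the following holds for all large $\kappa$ and all $\delta\in[me^{-\kappa^{1/6}},1/2]$. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies
$$u(\theta)-\hat u^*(\theta)\le\sqrt{\frac{2\,(V_\theta(r)+\varepsilon_\kappa)\ln(m/\delta)}\kappa}.$$

*Proof.* Put $\ell=\ln(m/\delta)\in[\ln2,\kappa^{1/6}]$, and apply Lemma 6 with $x=\ell+\eta$. Since $J^2\sim\kappa^{1/5}$, we have $e^{-x}+e^{-J^2}\le e^{-\ell}$ for large $\kappa$. Uniformly in $\ell$, we also have $x/\ell\to1$ and $Jx/k=o(\sqrt{\ell/\kappa})$. Now use (4), the bound $V_\theta(r)\le1/4$ and a union bound. ∎

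### On Configuration Space with Infinite Cardinality

We use the assumption of Liu et al. (2020).

**Assumption 1.** The set $\Theta$ lies in a Euclidean ball of radius $R$ in $\mathbb R^d$, and $\theta\mapsto f_\theta(z,v)$ is $L$-Lipschitz for every $(z,v)$.

**Theorem 4.** Let Assumption 1 hold, and fix $\gamma\in(0,1/4]$ and $\delta\in(0,1)$. Put
$$V^*=\sup_\theta V_\theta(r),\qquad \ell=d\ln(3+CLR\gamma^{-3/2})+\ln(4/\delta).$$
For all large $\kappa$ there are unbiased estimates $\tilde u(\theta)$, each computed from at most $N$ runs on the $K$ instances, such that with probability at least $1-\delta$,
$$\sup_{\theta\in\Theta}[u(\theta)-\tilde u(\theta)]\le\big(\sqrt{V^*}+3\gamma\big)\sqrt{2\ell/\kappa}.$$

*Proof.* Take an $\varepsilon$-net $\theta_1,\dots,\theta_m$ in $\Theta$ with $m\le(1+2R/\varepsilon)^d$, where $\varepsilon$ is chosen below. Put $q=\lceil\gamma\kappa\rceil$ and $N'=N-2q$, and draw seeds $v_1,\dots,v_q$. If $\theta_j$ is a net point nearest to $\theta$, define
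$$\tilde u(\theta)=\hat u^*(\theta_j)+\frac1q\sum_{i=1}^q\big[f_\theta(z_i,v_i)-f_{\theta_j}(z_i,v_i)\big],$$
where $\hat u^*$ has budget $N'$. This estimate is unbiased and uses at most $N$ runs.

Let $Z_\theta=q^{-1}\sum_{i\le q}f_\theta(z_i,v_i)-u(\theta)$. By Hoeffding's inequality, $Z_\theta-Z_{\theta'}$ has sub-Gaussian norm at most $\Lambda\|\theta-\theta'\|$, with $\Lambda=CL/\sqrt q$. Dudley's tail bound (Vershynin 2018, Theorem 8.1.6) applies to such a process. On a subset of an $\varepsilon$-ball in $\mathbb R^d$, it bounds the oscillation by $C\Lambda\varepsilon(\sqrt d+\sqrt x)$ except with probability $2e^{-x}$.

Take $x=\ell\ge d$. Except with probability $2me^{-\ell}$, all the differences $|Z_\theta-Z_{\theta_j}|$ are then at most $C_1L\varepsilon\sqrt{2\ell/q}$, for an absolute constant $C_1$. Choose $\varepsilon=\gamma^{3/2}/(C_1L)$, and take $C=2C_1$ in the definition of $\ell$. The differences are then at most $\gamma\sqrt{2\ell/\kappa}$, and $2me^{-\ell}\le\delta/2$.

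By Lemma 1, replacing $N$ by $N'$ multiplies $V_\theta(r)/\kappa$ by at most $N/N'\le(1-2\gamma)^{-1}+o(1)$. Also $\sqrt{V^*/(1-2\gamma)}\le\sqrt{V^*}+\gamma$, because $V^*,\gamma\le1/4$. Apply Theorem 3 to the fixed net with failure probability $\delta/2$. For large $\kappa$, it bounds all errors at net points by $(\sqrt{V^*}+2\gamma)\sqrt{2\ell/\kappa}$. Adding the two bounds completes the proof. ∎

### Discussion

The finite-space bound of Liu et al. has leading term $\sqrt{2\ln(m/\delta)\max_\theta\mathrm{Even}_\theta}$. Theorem 3 keeps its constant and replaces $\mathrm{Even}_\theta$ by $V_\theta(r)/\kappa$, which is never larger. When $K$ divides $N$, their infinite-space bound has order $\sqrt{d\ln K/K}$ however small the variances are. Theorem 4 has no $\ln K$ factor and is governed by $V^*$. Removing a logarithm by chaining is standard; the new ingredient is the optimal variance.

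The results have three limitations. First, estimators see only scores, so instance features and side information are outside the model. Second, $\hat u^*$ proves attainability but is not designed for practical budgets, and no rate is claimed in Theorem 2(a). Third, no optimality is claimed for the dependence on $m$ or $d$.

## 5 Comparison of Different Estimators

The comparisons in this section are analytic. In the scenario $\Pi_\varepsilon$, an instance always scores $1/2$ with probability $1-\varepsilon$. Otherwise it scores $0,1/2,1$ with probabilities $1/4,1/2,1/4$. Here $\mathrm{Even}=\varepsilon/(8N)$.

For $K\le N$, a *predictably weighted* estimator has the form $K^{-1}\sum_{i,t}a_{it}X^i_t$. The allocation may be adaptive, each weight is fixed before its run, and $\sum_ta_{it}=1$ for every $i$. This is the class of Hu et al. (2026), here with general scores and no side information. It contains the two-stage estimators of Shen et al. (2026).

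**Proposition 1.**

(a) Always $\mathrm{Even}\le\kappa\,\mathrm{Opt}$. For $N\ge4$, the scenario $\Pi_{1/\kappa}$ has $\mathrm{Even}\ge\kappa\,\mathrm{Opt}/C$.

(b) In $\Pi_\varepsilon$, we have $V(r)/\kappa\le\varepsilon^2/(2N)$. Every predictably weighted estimator has variance at least $4^{-r}\varepsilon/(16N)$.

(c) For every $r$, the ratio of $V(r)$ to the oracle Neyman value $\sigma_{AI}^2+(\mathbb E\sigma_z)^2/r$ is unbounded over scenarios.

*Proof.* (a) The choice $h=\bar x-u$ gives $V_N(r)\ge\sigma_{AI}^2+\sigma_{WI}^2/N\ge\mathrm{Even}$. The first claim follows from Theorem 1.

Now consider the following rule. Run once, and output $1/2$ if the score is $1/2$. Otherwise run $n-1$ more times, and output the mean of all scores that differ from $1/2$. Given their positions, these scores are independent draws from $P_z(\cdot\mid X\ne1/2)$. The rule is therefore unbiased for every $P_z$.

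In $\Pi_\varepsilon$ its cost is at most $1+\varepsilon n/2$, and its variance is
$$\frac\varepsilon8\,\mathbb E\frac1{1+\mathrm{Bin}(n-1,1/2)}\le\frac\varepsilon{4n}.$$
If $\varepsilon n\le2r$, Lemmas 1 and 4 give
$$V_n(r)\le2V_n(2r)\le\varepsilon/(2n).\tag{5}$$
Take $\varepsilon=1/\kappa$ and $n=\lfloor N/4\rfloor$. Theorem 1 gives $\mathrm{Opt}\le C\varepsilon/(N\kappa)$, as required.

(b) Taking $n=\lfloor2r/\varepsilon\rfloor\ge r/\varepsilon$ in (5) proves the first claim. For the second, every score has conditional mean $1/2$ given the past, so the weighted errors are martingale differences. Each of the first $\lfloor 2r\rfloor$ runs on an instance has conditional variance at least $4^{-r}\varepsilon/4$. At least $K/2$ instances receive at most $2r$ runs, and each of these has $\sum_ta_{it}^2\ge1/(2r)$. Summing the conditional variances gives the bound.

(c) Let an instance have Bernoulli$(p)$ scores with probability $p$, and always score $0$ otherwise. The oracle value is at most $2p^3$. Take $h=\Pr(\text{first type}\mid X)/p-1$, so that $\mathbb E[hX_1]=p(1-p)$.

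We have $|h_t|\le1$ until a score $1$ appears, and $|h_t|\le1/p$ afterwards. Until then, each run gives $1$ with conditional probability at most $p^2$. A plan of cost at most $r$ therefore sees a $1$ with probability at most $rp^2$, and $I(h,r)\le1+r$. This holds at every depth, so $V(r)\ge p^2(1-p)^2/(1+r)$. Let $p\to0$. ∎

These scenarios also show why Theorem 2 must be asymptotic. Let $K=N$, and suppose an unbiased $T$ attains $\mathrm{Opt}$ when each instance has a deterministic score, uniform on $\{0,1/2,1\}$. There $\mathrm{Opt}=\sigma_{AI}^2/N$, so (3) with $h=\bar x-u$ forces $\pi_1=1$. Thus $T$ almost surely runs every instance exactly once, on every vector of first scores in $\{0,1/2,1\}^N$. It therefore does the same in $\Pi_{1/N}$, where (3) with $h=\bar x-u$ gives $\operatorname{Var}T\ge\mathrm{Even}$. By Proposition 1(a), for large $K=N$ no unbiased estimator is exactly best in all scenarios.

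## 6 Conclusion

Once allocation may adapt to the scores, the best attainable variance for performance estimation is asymptotically $V(r)/\min(K,N)$. One unbiased estimator attains it in every scenario, and the same quantity governs its uniform error bounds. Natural next questions are the rate at which $V_n$ converges to $V$, and the design of efficient estimators that approach $V$ at realistic budgets.
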